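# Consistent Off-Policy Evaluation with Wrong Models and Polynomial Dependence on the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation (OPE) in reinforcement learning has offered a choice between two guarantees. Importance sampling and its doubly robust refinements are consistent under any model, but their cost is exponential in the horizon $T$. Estimators that rely on a model have polynomial cost, but their error bounds stop at a floor set by the misspecification. We show how to obtain both guarantees. Suppose that the one-step importance ratios are known and at most $W$, that concentrability holds, and that a class $\mathcal F$ approximates the one-step backup of every function to relative mean-square error $\delta$. For **any constant $\delta<1$**, our estimator reaches any accuracy $\epsilon$ from $\tilde O((T/\epsilon)^{2+\theta}\log|\mathcal F|)$ trajectories, where $\theta=\log W/\log(1/\delta)$. It uses only least squares and needs neither realizability nor mixing. The exponent of $\epsilon$ is optimal, and at $\delta=1$ the cost becomes exponential. A second version covers approximately linear MDPs with constant misspecification and extends to confidence intervals and policy learning. Both versions can be made bounded, stable, and intrinsically efficient, which answers a question of Kallus and Uehara.

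## 1 Introduction

In off-policy evaluation (OPE), trajectories logged under a behavior policy are used to estimate the value of a different evaluation policy. Existing methods fall into three groups.

The first group consists of importance sampling (IS) [16] and doubly robust (DR) estimators [7, 18]. These are consistent however wrong the model is. Kallus and Uehara [9] showed that such an estimator can also be intrinsically efficient, bounded, and stable. All of them multiply up to $T$ importance ratios, so their variance can be exponential in $T$.

The second group uses the Markov property through a model. It includes fitted Q-evaluation (FQE) [3, 14], marginalized IS (MIS) [12], and double reinforcement learning (DRL) [10]. Their cost is polynomial in $T$. However, their error bounds contain an approximation term that does not shrink with the sample size, so the model must improve as $T$ or the required accuracy grows.

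The third group blends the two, as in MAGIC [18], SWITCH [24], and SOPE [27]. Without further assumptions, the bias of these estimators is only guaranteed to vanish as they return to the full importance weights. Kallus and Uehara [9] close by asking for blending estimators with the guarantees of the first group.

We give a blending estimator whose bias falls geometrically with the number of ratios it multiplies. A logarithmic number of ratios then suffices, and misspecification affects the exponent of the convergence rate while leaving no error floor. The accuracy required of the model does not depend on the horizon, the coverage coefficient, or the target error. Table 1 compares the guarantees.

The estimator, RES (residual cascade), has two ingredients: (1) carry the residual of each regression one step back with one importance ratio and regress it again, and (2) pool the fitted functions, which carry no ratios, and start a new residual from them.

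**Table 1.** Guarantees of OPE methods. Proposed estimators are marked (\*). Their polynomial cost requires coverage and a weak model (Section 2.2).

| | FQE, MIS, DRL | IS, DR | EMP | RES (\*) | SRES (\*) |
|---|:-:|:-:|:-:|:-:|:-:|
| Cost polynomial in $T$ | ✓ | | | ✓ | ✓ |
| No misspecification floor | | ✓ | ✓ | ✓ | ✓ |
| Intrinsic efficiency | | | ✓ | | ✓ |
| 1-boundedness and stability | | | ✓ | | ✓ |

## 2 Markov Decision Processes and Off-Policy Evaluation

A trajectory is $(x_0,a_0,r_0,\dots,x_{T-1},a_{T-1},r_{T-1})$. Given $(x_t,a_t)$, the reward and the next state are drawn independently of each other and of the past. The state space is arbitrary. The kernels and the known Markov policies $\pi_b,\pi_e$ may depend on $t$.

Let $V_t(x)$ be the expected remaining reward under $\pi_e$ from $x_t=x$, with $V_T=0$. We absorb discounting into the rewards and rescale so that $r_t,V_t\in[0,1]$. The goal is to estimate $\beta^*=\mathrm E[V_0(x_0)]$ from a set $\mathcal D$ of $n$ independent trajectories of $\pi_b$.

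Expectations $\mathrm E$ are under $\pi_b$, and $\mathrm E_n$ is the sample average. Write
$$w_t=\frac{\pi_e(a_t|x_t)}{\pi_b(a_t|x_t)},\qquad \omega_{s:t}=\prod_{i=s}^t w_i,\qquad \|f\|_t=\mathrm E[f(x_t)^2]^{1/2},$$
with empty products equal to 1. The *backup* of $f$ is $P_tf(x)=\mathrm E[w_tf(x_{t+1})\mid x_t=x]$.

**Assumption 2.1.**

- **(a1)** $\pi_e\le W\pi_b$, where $W\ge2$.
- **(a2)** *Target coverage.* For every $t$, the law of $x_t$ under $\pi_e$ has a density $\mu_t$ relative to its law under $\pi_b$, with $\|\mu_t\|_t^2\le C$.
- **(a3)** *Concentrability.* For all $s\le t$, following $\pi_b$ before time $s$ and $\pi_e$ from then on gives $x_t$ a density at most $C$ relative to its law under $\pi_b$.

We always assume (a1). By Jensen's inequality it gives
$$\|P_tf\|_t\le\sqrt W\,\|f\|_{t+1}.\tag{1}$$
The usual all-policy concentrability [3] implies (a3), and (a3) implies (a2).

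### 2.1 Existing Estimators and Properties

**Importance sampling estimators.** Stepwise IS is $\hat\beta_{\rm sis}=\mathrm E_n[\sum_t\omega_{0:t}r_t]$. The estimator EMP of [9] reweights its terms by empirical likelihood. EMP is *intrinsically efficient*: its asymptotic variance is at most that of stepwise IS, self-normalized stepwise IS, and DR. With fixed basis functions it also has the following two properties.

**Definition 2.1 (1-boundedness and stability [9]).** An estimator is *1-bounded* if it lies in $[0,1]$. Let $\mathcal D_{x,a}$ denote the logged states and actions. An estimator is *stable* if its variance given $\mathcal D_{x,a}$ is at most $\sigma^2$ whenever every logged return has conditional variance at most $\sigma^2$.

**Model-based estimators.** FQE repeatedly regresses backups on a function class. If each backup is approximated to error $\delta$, its standard bound contains the floor $T\sqrt C\delta$. For constant $\delta$ and a long horizon, this bound is vacuous. DRL replaces the floor by a product of two approximation errors.

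Realizability and coverage alone do not give polynomial cost [4, 6]. Recent work avoids Bellman completeness through realizability of all policies' values [19], of the occupancy ratio [22], or of the Q-function under another notion of coverage [11]. These results still rely on a model that is correct up to the accuracy sought.

**Truncated weights.** The closest earlier result is due to Hu and Wager [5]. If the whole system forgets its past at rate $\delta$, they keep only the most recent ratios and obtain the optimal sample size $\epsilon^{-2-\log W/\log(1/\delta)}$. They use no model. We obtain the same exponent when only the part of the system that the model misses is forgotten.

### 2.2 Weak Models

A *model* consists of finite classes $\mathcal F_0,\dots,\mathcal F_{T-2}$ of functions of the state. Each class has at most $N$ members, bounded in absolute value by $L\ge1$.

**Definition 2.2 (Weak model).** The model is *$\delta$-accurate in mean square* if
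$$\min_{g\in\mathcal F_t}\|P_tf-g\|_t\le\delta\quad\text{for all } t \text{ and all bounded } f \text{ with } \|f\|_{t+1}\le1.$$
It is *uniformly $\delta$-accurate* if $L=1$ and
$$\min_{g\in\mathcal F_t}\|P_tf-g\|_\infty\le\delta\quad\text{for all } t \text{ and all } f \text{ with } \|f\|_\infty\le1.$$

Nothing is assumed about the reward function. The uniform condition is the form of misspecification used for approximately linear MDPs [8] and for general classes [23], where $\delta$ appears as an error floor. We take $\delta$ to be a constant, so a coarse net of an infinite class suffices. Remark 3.2 explains why $f$ must range beyond the class itself.

## 3 RES for Mean-Square Misspecification

### 3.1 RES: Polynomial Horizon without an Error Floor

FQE discards the residual of each regression, and the conditional mean of that residual becomes bias. This conditional mean need not be learnable. Its backup can nevertheless be sampled, by multiplying the residual by one importance ratio. A weak model then fits all but a fraction $\delta$ of that backup. After $k$ repetitions the conditional mean has size about $\delta^k$, and the residual can be discarded.

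Fix integers $1\le m\le k$ and scales $b_0,\dots,b_k$. New residuals start at the times in
$$U=\{m,2m,\dots\}\cap\{1,\dots,T-1\},\qquad\text{and we set}\quad U_t=\{u\in U:t<u\le t+k\}.$$
The variables below are functions of a trajectory from time $t$ onward. The residual $R^u_t$ has *age* $u-t$, and $H_t$ pools rewards and fits.

Set $H_T=0$. For $t=T-1,\dots,0$, do the following, breaking ties by a fixed rule.

1. For each $u\in U_t$, let
$$Y^u_t=w_tR^u_{t+1},\qquad c^u_t=\operatorname*{arg\,min}_{c\,\in\, b_{u-t-1}\mathcal F_t}\mathrm E_n\big[(Y^u_t-c(x_t))^2\big],\qquad R^u_t=Y^u_t-c^u_t(x_t).$$
2. With $h_t=\sum_{u\in U_t}c^u_t$, let
$$H_t=w_t\big(r_t+H_{t+1}\mathbf 1\{t+1\notin U\}\big)+h_t(x_t).$$
3. If $t\in U$, start a new residual $R^t_t=H_t$.

Define
$$S_t=\sum_{u\in U_t,\ u<t+k}R^u_t,\qquad G_t=H_t+S_t,\qquad G_T=0.$$
The estimator $\hat\beta_{\rm res}$ is $\mathrm E_n[G_0]$, truncated to $[0,1]$. It uses at most $Tk$ regressions and never multiplies more than $k+m$ ratios.

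The discarded residual is $D_t=R^{t+k}_t$ if $t+k\in U$, and $D_t=0$ otherwise. For a variable $Z_t$, let $\bar Z_t(x)=\mathrm E[Z_t\mid x_t=x]$, computed on a fresh trajectory with the fits held fixed.

**Lemma 3.1.** *For any choice of the fits, $G_t=w_t(r_t+G_{t+1})-D_t$. Consequently,*
$$V_t-\bar G_t=\sum_{s=t}^{T-1}P_t\cdots P_{s-1}\bar D_s.\tag{2}$$

Thus RES is a blending estimator. For $k=1$ it is a form of FQE, and for $k\ge T$ it is truncated stepwise IS. Our main result is that a logarithmic $k$ suffices.

**Theorem 3.1.** *Assume (a3), and let the model be $\delta$-accurate in mean square with $\delta\in(0,1)$. For $\epsilon,p\in(0,1)$, put $\tau=\epsilon/(16T\sqrt C)$. Let $m$ and $k$ be the least integers with $\delta^m\le1/3$ and $\delta^k\le\tau$, and let $b_j=4\delta^j+4j\tau/k$. If*
$$n\ \ge\ 128\,k^5L^2W^2\left(\frac{48\,T\sqrt C}{\epsilon}\right)^{2+\theta}\log\frac{2TN}{p},\qquad \theta=\frac{\log W}{\log(1/\delta)},$$
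*then $|\hat\beta_{\rm res}-\beta^*|\le\epsilon$ with probability at least $1-p$.*

For example, $W=2$ and $\delta=0.1$ give an exponent of about $2.3$ at every horizon. The FQE bound for the same model is vacuous once $T\ge10$. For general $W$, any $\delta\le1/W$ gives an exponent of at most 3.

**Remark 3.1 (Related ideas).** Repeatedly projecting a remainder and truncating its memory is the idea of the Mori–Zwanzig expansion [2, 13]. Bellman residuals are also refitted in [15, 17, 20], where the corrected value function must be represented. RES never represents it: $G_t$ depends on the future, like the value functions of [21]. With nonlinear fits the pooled part could grow exponentially in $T$, and the spacing $m$ prevents this.

### 3.2 Optimality of the Exponent and the Threshold

**Theorem 3.2.** *Let $W\ge2$, $T\ge2$, $\delta\in(0,1]$, and $0<\epsilon\le1/11$. Suppose that*
$$n\le\frac{1}{726\,\epsilon^2}\min\left\{W^{T-2},\ \frac{(11\epsilon)^{-\theta}}{W}\right\},$$
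*where the second entry is $\infty$ if $\delta=1$. Then there is a finite family of two-action MDPs, sharing their state space, policies, and model, with the following properties.*

1. *Conditions (a1) and (a3) hold with $C=2$.*
2. *The model is $\delta$-accurate in mean square, with $L=2$ and $N\le5T/\delta$.*
3. *Every estimator errs by more than $\epsilon$ with probability at least $1/4$ on some member.*

*The same holds with a uniformly $\delta$-accurate model.*

Fix $\delta<1$ and take $T$ to be a large multiple of $\log(1/\epsilon)$. Theorems 3.1 and 3.2 then agree up to logarithmic factors, so the exponent $2+\theta$ cannot be improved. At $\delta=1$ the cost is exponential in $T$.

**Remark 3.2.** In the instances for $\delta=1$, the Bellman operator maps every constant to within $3\epsilon$ of a constant. Hence a small inherent Bellman error, which only tests $f$ inside the class, does leave a floor at every polynomial sample size.

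## 4 RES for Uniform Misspecification and Extensions

### 4.1 RES under Target Coverage

Least squares can amplify a uniform approximation error. We therefore take $m=1$ and $b_j=4(3\delta)^j$, and make two changes.

First, we fit with a soft-threshold form of disagreement-based regression [1]. For a target $Y$ and $c,c'\in b\mathcal F_t$, let
$$\phi_{c,c'}=\operatorname{sign}(c-c')\,(|c-c'|-2\delta b)_+,\qquad \Delta(c,c')=\mathrm E_n\Big[\Big(\frac{c+c'}2-Y\Big)\phi_{c,c'}\Big],\tag{3}$$
with all functions evaluated at $x_t$. The fit minimizes $\max_{c'}\Delta(c,c')$.

Second, we set $H_t=w_tr_t+[h_t(x_t)]$, where $[\cdot]$ clips to the interval from $-3$ to $3$.

**Theorem 4.1.** *Assume (a2), and let the model be uniformly $\delta$-accurate with $0<\delta\le1/9$. For $\epsilon,p\in(0,1)$, let $k$ be the least integer with $(3\delta)^k\le\epsilon/(16T)$. If*
$$n\ \ge\ 8000\,k^3\,CW^2\left(\frac{16\,T}{\epsilon}\right)^{2+\theta'}\log\frac{2TN}{p},\qquad\theta'=\frac{\log(12W)}{\log(1/(3\delta))},\tag{4}$$
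*then $|\hat\beta_{\rm res}-\beta^*|\le\epsilon$ with probability at least $1-p$.*

### 4.2 Confidence Intervals and Policy Learning

The statistical error for a residual of age $j$ is measured by
$$\kappa_j^2=1152\,k^3L^2W^{j+m}\log(2TN/p)/n.\tag{5}$$
A *run* is any choice of fits from their classes in the recursion of Section 4.1. Call it *plausible* if every fit $c^u_t$ satisfies $\max_{c'}\Delta(c^u_t,c')\le\frac32\kappa_{u-t}^2$. Let $\beta_-$ and $\beta_+$ be the smallest and largest outputs of plausible runs, or 0 and 1 if there is none. As in Bellman-consistent pessimism [26], these bounds do not need coverage to be valid.

**Corollary 4.1.** *Keep the conditions of Theorem 4.1 other than (a2), with any $C\ge1$ in (4).*

1. *With probability at least $1-p$, the interval $[\beta_--\epsilon,\ \beta_++\epsilon]$ contains $\beta^*$, and it has length at most $4\epsilon$ if (a2) holds.*
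2. *Let $\Pi$ be a finite class of policies, each satisfying (a1) and having a uniformly $\delta$-accurate model. Replace $p$ by $p/|\Pi|$ in (4) and (5). With probability at least $1-p$, the policy maximizing $\beta_-$ has value at least that of any policy in $\Pi$ satisfying (a2), minus $2\epsilon$.*

### 4.3 SRES: Intrinsic Efficiency, Boundedness, and Stability

Let $\hat\beta_{\rm lin}=\sum_{i,t}\alpha_{it}r_t^{(i)}$ have weights that depend only on $\mathcal D_{x,a}$. Let $\hat\beta_{\rm res}$ be either version of RES, replaced by truncated stepwise IS when $k\ge T$.

Independently round each reward to a variable $\tilde r\in\{-\frac12,\frac32\}$ with conditional mean $r$. On the rounded data, let $\Psi$ be the point of $[0,1]\cap[\hat\beta_{\rm res}-\epsilon,\hat\beta_{\rm res}+\epsilon]$ nearest to $\hat\beta_{\rm lin}$. The stabilized estimator is $\hat\beta_{\rm sres}=\mathrm E[\Psi\mid\mathcal D]$.

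**Theorem 4.2.**

1. *The estimator $\hat\beta_{\rm sres}$ is 1-bounded and stable.*
2. *Under the conditions of Theorem 3.1 or 4.1, its mean squared error is at most $4\epsilon^2+p$.*
3. *Fix any model and any MDP with $0<\beta^*<1$. Let $\epsilon=\epsilon_n\to0$ with $\sqrt n\,\epsilon_n\to\infty$. If $\hat\beta_{\rm lin}-\beta^*=O_p(n^{-1/2})$ and $\sum_{i,t}\alpha_{it}^2=O_p(n^{-1})$, then $\hat\beta_{\rm sres}=\hat\beta_{\rm lin}+o_p(n^{-1/2})$.*

EMP with fixed bounded basis functions is a valid choice of $\hat\beta_{\rm lin}$. It is root-$n$ consistent, and its weights are uniformly $O_p(1/n)$ because its multiplier tends to zero [9]. The accuracies delivered by Theorems 3.1 and 4.1 satisfy the conditions on $\epsilon_n$. With these choices SRES inherits the intrinsic efficiency of EMP, and it is a blending estimator with all three properties requested in [9].

## 5 Examples

**Approximately linear MDPs.** Suppose that some feature map $\varphi$ in a finite class $\Phi$, with values in the unit ball of $\mathbb R^d$, has the following property. For every $t$ and $\|f\|_\infty\le1$, there is a vector $v$ with $\|v\|\le\sqrt d$ and
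$$\big|\mathrm E[f(x_{t+1})\mid x_t=x,a_t=a]-\varphi(x,a)^\top v\big|\le\zeta\quad\text{for all }x,a.$$
For $|\Phi|=1$ this is the transition condition of [8].

Let $\mathcal F_t$ consist of the functions $\sum_a\pi_e(a|x)\varphi(x,a)^\top v$, clipped to $[-1,1]$, with $\varphi\in\Phi$ and $v$ in a $\zeta$-net. This model is uniformly $2\zeta$-accurate, and $\log N\le\log|\Phi|+d\log(3\sqrt d/\zeta)$. Theorem 4.1 and Corollary 4.1 therefore apply whenever $\zeta\le1/18$, for every dimension, horizon, and reward function.

**Noisy nonlinear dynamics.** Let $x_{t+1}=F_t(x_t,a_t)+\sigma Z_t$, with standard Gaussian $Z_t$ and finitely many actions. Take a finite partition of the states such that $F_t(\cdot,a)$ varies by at most $\sigma/18$ in Euclidean norm on each cell. By Pinsker's inequality, the indicators of cell–action pairs satisfy the previous example with $\zeta=1/18$. The partition never needs refining as $T$ grows or $\epsilon$ shrinks.

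**Hidden state.** RES uses the state only through $w_t$ and the values $g(x_t)$, so the state may have unobserved components. If $\mathcal F_t$ is a grid of constants, Definition 2.2 is a mixing condition like that of [5]. A larger class allows components that never mix, provided that the class roughly captures them.

## 6 Conclusion and Discussion

With a known behavior policy and covering data, a model of constant accuracy is enough for OPE to any accuracy at polynomial cost. For mean-square misspecification, both the threshold $\delta=1$ and the exponent $2+\log W/\log(1/\delta)$ of $1/\epsilon$ are exact.

Several questions remain. We have not optimized the power of $T$ or the constants in $\theta'$, and the tuning uses upper bounds on $\delta$ and, in Section 3, on $C$. Only the estimator of Section 3 is shown to reduce to polynomially many least-squares problems. Finally, Definition 2.2 excludes persistent state components that the model misses entirely. Theorem 3.2 shows that some such restriction is necessary, but components unaffected by the actions may permit a weaker one.

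## A Proofs

The upper bounds use only three facts about rewards: $|r_t|\le2$, $\mathrm E[r_t\mid x_t,a_t]\in[0,1]$, and $V_t\in[0,1]$. They therefore also apply to the rounded rewards of Section 4.3.

If $Z_{t+1}$ depends on the trajectory from time $t+1$ onward, the Markov property gives
$$\mathrm E[w_tZ_{t+1}\mid x_t=x]=P_t\bar Z_{t+1}(x).\tag{6}$$

**Proof of Lemma 3.1.** Since $R^{t+1}_{t+1}=H_{t+1}$ when $t+1\in U$,
$$G_{t+1}=H_{t+1}\mathbf 1\{t+1\notin U\}+\sum_{u\in U_t}R^u_{t+1}.$$
By step 1,
$$w_t\sum_{u\in U_t}R^u_{t+1}=h_t(x_t)+S_t+D_t.\tag{7}$$
Together with step 2, these give $w_t(r_t+G_{t+1})=G_t+D_t$. Take conditional means using (6) and subtract from the Bellman equation. This gives $V_t-\bar G_t=\bar D_t+P_t(V_{t+1}-\bar G_{t+1})$, which iterates to (2). ∎

The next lemma lets all regressions share the same data. A *candidate of age $j\ge1$* is a variable obtained from the formula for some $R^u_t$ with $u-t=j$ by replacing every fit with an arbitrary member of its class. Candidates of age 0 are obtained in the same way from $H_0$, with $t=0$.

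The *tests* for a candidate are the constant 1 and, when $j\ge1$, the functions $\phi_{c,c'}$ with $c,c'\in b_{j-1}\mathcal F_t$. In Section 3 we take $\phi_{c,c'}=c-c'$, and in Section 4 we use (3).

**Lemma A.1.** *In either version, with probability at least $1-p$, every candidate $Z$ of age $j$ at time $t$ and each of its tests $\phi$ satisfy*
$$\big|(\mathrm E_n-\mathrm E)[Z\phi(x_t)]\big|\le\kappa_j\|\phi\|_t+\kappa_j^2.$$

**Proof.** Unrolling the recursions gives, for $u\in U$,
$$R^u_t=\omega_{t:u-1}H_u-\sum_{s=t}^{u-1}\omega_{t:s-1}c^u_s(x_s),\qquad H_u=\sum_{s=u}^{\min(u+m,T)-1}\big(\omega_{u:s}r_s+\omega_{u:s-1}h_s(x_s)\big).$$
The second formula also holds for $u=0$. In Section 4, $h_s$ is clipped, which only reduces its absolute value.

Among $m$ consecutive times, each age $1,\dots,k$ occurs at most once. Hence $H_u$ involves at most $k$ fits. A candidate thus involves at most $2k$ fits and $m\le k$ rewards. Each fit is bounded by $5L$, and each product contains at most $j+m$ ratios.

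A product of $i$ consecutive ratios starting at time $t$ is at most $W^i$ and has mean 1 given $x_t$. With $B=12kL$, the triangle inequality gives
$$|Z|\le BW^{j+m},\qquad \mathrm E[Z^2\mid x_t]\le B^2W^{j+m},\qquad|\phi|\le B.$$
By Bernstein's inequality, with probability at least $1-2e^{-\ell}$, the deviation for one pair $(Z,\phi)$ is at most
$$\|\phi\|_t\sqrt{2B^2W^{j+m}\ell/n}+4B^2W^{j+m}\ell/(3n).$$
There are at most $2T(k+1)N^{2k+2}$ pairs, so $\ell=4k\log(2TN/p)$ suffices for a union bound. With this choice, $2B^2W^{j+m}\ell/n=\kappa_j^2$. ∎

The proofs of Theorems 3.1 and 4.1 take place on this event. The variable $G_0$ is a sum of at most $\min(k,T)$ candidates. Hence, whenever $\kappa_k\le1$,
$$|(\mathrm E_n-\mathrm E)G_0|\le2\min(k,T)\,\kappa_k.\tag{8}$$

**Proof of Theorem 3.1.** By minimality of $k$ and $m$, we have $W^k\le W\tau^{-\theta}$ and $W^m\le3^\theta W$. The sample size therefore gives $\kappa_k\le\tau/k$.

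*One regression.* Let $\hat c$ be the fit for a target $Y$ at time $t$, and let $c^*$ be any member of the same class. Put $a=\|\bar Y-\hat c\|_t$, $a_*=\|\bar Y-c^*\|_t$, and $\phi=\hat c-c^*$. The variable
$$(Y-\hat c)^2-(Y-c^*)^2=-(Y-\hat c)\phi-(Y-c^*)\phi$$
has nonpositive sample mean and population mean $a^2-a_*^2$. Both $Y-\hat c$ and $Y-c^*$ are candidates, and $\|\phi\|_t\le a+a_*$. By Lemma A.1,
$$a^2-a_*^2\le2\kappa_k(a+a_*)+2\kappa_k^2.$$
Equivalently, $(a-\kappa_k)^2\le(a_*+\kappa_k)^2+2\kappa_k^2$, so
$$a\le a_*+4\kappa_k.\tag{9}$$

*Induction.* We show by backward induction on $t$ that every residual defined at time $t$ satisfies $\|\bar R^u_t\|_t\le b_{u-t}$. Suppose that this holds at all later times.

Let $u\in U_t$ and $j=u-t$. By (6), $\bar Y^u_t=P_t\bar R^u_{t+1}$. Apply Definition 2.2 to $\bar R^u_{t+1}/b_{j-1}$. It gives some $c^*\in b_{j-1}\mathcal F_t$ within $\delta b_{j-1}$ of $\bar Y^u_t$. By (9),
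$$\|\bar R^u_t\|_t\le\delta b_{j-1}+4\tau/k\le b_j.$$

In particular, $\|\bar D_s\|_s\le b_k\le8\tau$ for all $s\ge t$. Jensen's inequality and (a3) give $\|P_t\cdots P_{s-1}f\|_t\le\sqrt C\|f\|_s$. Thus (2) yields
$$\|V_t-\bar G_t\|_t\le8T\sqrt C\,\tau=\epsilon/2.\tag{10}$$

It remains to bound the new residual when $t\in U$. The residuals in $S_t$ then have ages $m,2m,\dots$, and there are at most $T$ of them. Therefore
$$\|\bar R^t_t\|_t=\|\bar G_t-\bar S_t\|_t\le\tfrac32+4\sum_{i\ge1}3^{-i}+4T\tau\le\tfrac{15}4\le b_0.$$
This completes the induction.

Finally, (10) at $t=0$ and (8) give $|\mathrm E_nG_0-\beta^*|\le\epsilon/2+2\tau\le\epsilon$. Truncation cannot increase the error. ∎

**Proof of Theorem 3.2.** We adapt the hidden-memory idea of [5] and conceal the memory by random labels, as in [4, 6].

Let $k\le T-2$ be the largest integer with $\delta^k\ge11\epsilon$. The hypothesis implies $n\le W^k/(726\epsilon^2)$. Put
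$$\rho=11\epsilon/\delta^k\le1,\qquad\delta_0=\delta(1-1/T),\qquad M=6Tn^2.$$

*Construction.* There is one initial state. At each time $t\ge1$ there are $2M$ states, half labeled $z_t=1$ and half labeled $z_t=-1$. A transition first draws the next label and then a uniform state with that label. The policy $\pi_e$ always takes action 1. The policy $\pi_b$ takes action 1 with probability $1/W$ and action 0 otherwise.

The label $z_1$ has conditional mean $\iota(a_0)$, where $\iota(1)=1$ and $\iota(0)=-1/(W-1)$. For $t\ge1$, the label $z_{t+1}$ has conditional mean $\delta_0a_tz_t$. The only nonzero reward is $r_{k+1}$, which is Bernoulli with mean $\frac12+\frac14\nu\rho z_{k+1}$. The family is indexed by $\nu\in\{\pm1\}$ and by the labelings.

Since $(1-1/T)^k\ge1/e$, the value $\beta^*=\frac12+\frac14\nu\rho\delta_0^k$ is at distance at least $11\epsilon/(4e)>\epsilon$ from $\frac12$.

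*Assumptions.* Under $\pi_b$ every label has mean zero, so the states are uniform. Under any policy, each state at time $t\ge1$ has probability at most $1/M$. Hence (a3) holds with $C=2$.

Let $f_0=\mathrm E[f(x_{t+1})]$ and $f_1=\mathrm E[f(x_{t+1})z_{t+1}]$, so that $|f_0|,|f_1|\le\|f\|_{t+1}$. Then $P_0f=f_0+f_1$ is a constant, and $P_tf=f_0+\delta_0z_tf_1$ for $t\ge1$. The constant functions equal to multiples of $\delta/T$ in $[-2,2]$ are therefore $\delta$-accurate in mean square. Those in $[-1,1]$ are uniformly $\delta$-accurate.

*Indistinguishability.* Draw the labelings independently and uniformly. Given the actions, the reward has mean $\frac12+\nu v$, where
$$v=\tfrac14\rho\,\delta_0^k\,\iota(a_0)\,a_1\cdots a_k,\qquad |v|\le\tfrac14,\qquad\mathrm E[v^2]\le\tfrac{121}{16}\epsilon^2W^{-k}.$$
Bounding Kullback–Leibler divergence by $\chi^2$ divergence, the two reward laws differ by at most $\frac{64}3v^2$. The actions and rewards of $n$ trajectories therefore have divergence at most $2/9$. By Pinsker's inequality their total variation distance is at most $1/3$.

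Now condition on all sampled labels, actions, and rewards. At each time $t\ge1$, a state repeats with probability at most $n^2/(2M)$. If none repeats, the observed states form a uniform tuple of distinct states, by symmetry. This holds independently across times and for both values of $\nu$.

The two laws of $\mathcal D$ are thus within total variation $1/3+Tn^2/M=1/2$. Every test of $\nu$ errs with average probability at least $1/4$, whereas an estimate within $\epsilon$ of $\beta^*$ determines $\nu$. ∎

**Proof of Theorem 4.1.** Minimality of $k$ gives $(12W)^k\le12W(16T/\epsilon)^{\theta'}$. Hence (4) implies
$$12^{k/2}\kappa_k\le\epsilon/(12T\sqrt C).\tag{11}$$
Define $\eta_0=0$ and $\eta_j=\sqrt{12W}\,\eta_{j-1}+5\kappa_j$. Since $\kappa_j=\sqrt W\kappa_{j-1}$, summing geometric series gives
$$\eta_k\le3\cdot12^{k/2}\kappa_k,\qquad 2\sum_{j<k}\eta_j\le\eta_k.$$

*Residuals.* We claim that every residual of age $j$ can be written as
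$$\bar R^u_t=y+e,\qquad\|y\|_\infty\le b_j,\qquad\|e\|_t\le\eta_j.\tag{12}$$
At age 0, clipping gives $\|\bar H_u\|_\infty\le4=b_0$.

Suppose that $\bar R^u_{t+1}=y+e$ satisfies the claim at age $j-1$, and write $b=b_{j-1}$ and $\kappa=\kappa_j$. Uniform accuracy gives some $c^*\in b\mathcal F_t$ with
$$\bar Y^u_t=c^*+y'+P_te,\qquad\|y'\|_\infty\le\delta b.$$
For any $c$ in the class, $\phi=\phi_{c,c^*}$ satisfies $\frac12(c-c^*)\phi=\frac12\phi^2+\delta b|\phi|$. The last term is at least $y'\phi$. With $\xi=\|P_te\|_t+\kappa$, Lemma A.1 and Cauchy–Schwarz give
$$\Delta(c,c^*)\ge\tfrac12\|\phi\|_t^2-\xi\|\phi\|_t-\kappa^2.\tag{13}$$
Since $\Delta$ is antisymmetric,
$$\max_c\Delta(c^*,c)\le\tfrac12\xi^2+\kappa^2.\tag{14}$$

The fit $\hat c$ therefore satisfies $\Delta(\hat c,c^*)\le\frac12\xi^2+\kappa^2$. Combining this with (13) shows that $\hat\phi=\phi_{\hat c,c^*}$ obeys
$$\|\hat\phi\|_t\le(1+\sqrt2)\xi+2\kappa.$$
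Now decompose
$$\bar R^u_t=\big(y'-(\hat c-c^*-\hat\phi)\big)+\big(P_te-\hat\phi\big).$$
The first part is bounded by $3\delta b=b_j$. By (1), the second has norm at most $(2+\sqrt2)\sqrt W\eta_{j-1}+(3+\sqrt2)\kappa\le\eta_j$. This proves (12).

*Error propagation.* By (12), $\bar S_t=y+e$ with $\|y\|_\infty\le4\sum_{j\ge1}3^{-j}=2$ and $2\|e\|_t\le\eta_k$. Put $z=P_tV_{t+1}-y$, so that $|z|\le3$. Clipping therefore cannot move $h_t$ away from $z$.

The definition of $G_t$ and the Bellman equation give
$$\bar G_t-V_t=[h_t]-z+e.$$
Identity (7) still holds, and its left side is $w_tG_{t+1}$ because $m=1$. Hence
$$h_t-z=P_t(\bar G_{t+1}-V_{t+1})-\bar D_t-e.$$
It follows that, pointwise,
$$|\bar G_t-V_t|\le P_t|\bar G_{t+1}-V_{t+1}|+|\bar D_t|+2|e|.\tag{15}$$
Integrate against the law of $x_t$ under $\pi_e$, apply Cauchy–Schwarz with (a2) to the mean-square parts, and sum over $t$. By (11),
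$$|\mathrm EG_0-\beta^*|\le T\big(b_k+2\sqrt C\eta_k\big)\le\epsilon/4+\epsilon/2.$$
By (8) and (11), the sample average adds at most $\epsilon/6$. ∎

**Proof of Corollary 4.1.** Work on the event of Lemma A.1, and consider the run that selects $c^*$ at every step of the preceding proof. It satisfies (12) with $e=0$. Thus $\xi=\kappa$, and (14) shows that this run is plausible. Inequality (15) bounds its bias by $Tb_k$ without using coverage. Its output is therefore within $\epsilon$ of $\beta^*$, which proves validity of the interval.

Every plausible run satisfies $\Delta(\hat c,c^*)\le\frac32\kappa^2\le\frac12\xi^2+\kappa^2$. This is the only property of the fits used above. Under (a2), every plausible output is therefore within $\epsilon$ of $\beta^*$, which proves the length bound.

For the second part, take a union bound over $\Pi$. If $\hat\pi$ maximizes $\beta_-$ and $\pi$ satisfies (a2), then
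$$\beta^*(\hat\pi)\ge\beta_-(\hat\pi)-\epsilon\ge\beta_-(\pi)-\epsilon\ge\beta^*(\pi)-2\epsilon.\qquad∎$$

**Proof of Theorem 4.2.**

*Boundedness and stability.* Boundedness follows from $\Psi\in[0,1]$. For stability we use the tensorization argument of [25]. Condition on $\mathcal D_{x,a}$, and index all logged rewards by $i$. The pairs $(r_i,\tilde r_i)$ are independent, and both entries have the same mean $q_i$.

Each $\tilde r_i$ takes two values, so $\Psi$ has a multilinear expansion. Averaging it over the rounding gives
$$\Psi=\sum_A\lambda_A\prod_{i\in A}(\tilde r_i-q_i),\qquad\hat\beta_{\rm sres}=\sum_A\lambda_A\prod_{i\in A}(r_i-q_i).$$
The terms of each sum are orthogonal. Since $\mathrm{var}[\tilde r_i]\ge3/4$ and $\mathrm{var}[r_i]\le\sigma^2$, each ratio $\mathrm{var}[r_i]/\mathrm{var}[\tilde r_i]$ is at most $\min(1,4\sigma^2/3)$. Therefore
$$\mathrm{var}[\hat\beta_{\rm sres}]\le\tfrac43\sigma^2\,\mathrm{var}[\Psi]\le\sigma^2/3.$$

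*Accuracy.* When $k<T$, Theorem 3.1 or 4.1 applies to the rounded data. When $k\ge T$, the stepwise IS summand satisfies the bounds used in Lemma A.1 at age $k$. Its error is then at most $\kappa_k+\kappa_k^2\le\epsilon$ with probability at least $1-p$. In both cases $|\Psi-\beta^*|\le2\epsilon$ with probability at least $1-p$, and Jensen's inequality gives the claim.

*Asymptotic equivalence.* Tildes denote estimates on the rounded data. For large $n$ we have $k\ge T$ and $\epsilon_n\le\min(\beta^*,1-\beta^*)$. Put
$$X=|\tilde\beta_{\rm lin}-\beta^*|+|\tilde\beta_{\rm sis}-\beta^*|.$$
We always have $|\Psi-\tilde\beta_{\rm lin}|\le X$, and $\Psi=\tilde\beta_{\rm lin}$ if $X\le\epsilon_n$. Hence $|\Psi-\tilde\beta_{\rm lin}|\le X^2/\epsilon_n$.

The rounding errors are independent, centered, and bounded given $\mathcal D$. Thus $\mathrm E[\tilde\beta_{\rm lin}\mid\mathcal D]=\hat\beta_{\rm lin}$ and $\mathrm E[X^2\mid\mathcal D]=O_p(1/n)$. It follows that
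$$|\hat\beta_{\rm sres}-\hat\beta_{\rm lin}|=O_p\big(1/(n\epsilon_n)\big)=o_p(n^{-1/2}).\qquad∎$$
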